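# Optimal Trade-offs between Basis Size and Depth for Equivariant Graph Learning with k-WL Expressive Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks are assembled from permutation-equivariant linear layers, whose parameter count is governed by the size of their basis. He and Cheng (2025) showed that $3(2^k-1)-k$ orthogonal basis elements give an order-$k$ network the power of the $k$-Weisfeiler-Leman ($k$-WL) test, with one layer per round. This is a sufficient condition for one particular basis.

In this paper, we determine, for every family of pooling-and-broadcasting (diagram) basis elements, whether it has $k$-WL power and the exact depth it needs to match $T$ rounds. We then find the optimal number of layers per round for every basis size $m$. For $k\ge6$, it is $k-1$ for $m=2$, $\lceil\log_2k\rceil$ for $m=3$, and $\Theta(\log k/\log m)$ for $3\le m\le k$. Three orthogonal basis elements achieve $\lceil\log_2(k+1)\rceil$. The lower bounds also cover a class of orthogonal families that contains the basis of He and Cheng. Finally, four diagram elements reproduce each layer of the maximal basis in $O(\sqrt{k\log k})$ layers, and the exponent $1/2$ is optimal.

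**Keywords:** Equivariant linear layers, Expressive power, Weisfeiler-Leman, Depth lower bounds, Graph neural networks

## 1. Introduction

A neural network on graphs should not depend on how the nodes are numbered. The order-$k$ invariant graph network ($k$-IGN) of Maron et al. (2019b) ensures this by using equivariant linear maps between tensors of order at most $k$. It distinguishes exactly the graphs that $k$-WL distinguishes (Maron et al., 2019a; Geerts, 2020). However, a single layer has $\mathrm{bell}(2k)$ basis elements.

He and Cheng (2025, Theorem 4) proved that a subset of $3(2^k-1)-k$ elements retains $k$-WL power. The simulation in fact uses only the $k$ sums along single axes. Since all of these can be composed from one sum and one cyclic shift, still smaller bases are available if more layers are allowed. The size of a basis should therefore be considered together with the depth it requires.

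In this work, we ask which bases have $k$-WL power, how deep each must be, and which are best for their size. Our results compare with earlier ones as follows:

1. **An exact characterization replaces the sufficient condition.** For every subset of the diagram basis, Theorem 4 gives the exact depth needed to match $T$ rounds of $k$-WL. Corollary 5 gives a necessary and sufficient condition for $k$-WL power, and one pair of graphs tests it for all subsets.

2. **The trade-off between size and depth is determined.** Theorem 6 gives the optimal number of layers per round for every basis size. Three orthogonal elements with $\lceil\log_2(k+1)\rceil$ layers per round replace the exponentially many elements of He and Cheng.

3. **The maximal basis itself can be simulated quickly.** Passing through $k$-WL costs $k-1$ rounds per $k$-IGN layer (Geerts, 2020). By Theorem 7, four elements need only $O(\sqrt{k\log k})$ layers, while any $m$ diagram elements need $\Omega(\sqrt{k/\log(m+1)})$.

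The lower bounds hold for arbitrary widths and nonlinearities, on simple unlabeled graphs. For subsets of the orthogonal basis they require a closure condition, defined in Section 3.1. Without it we prove an asymptotic version (Proposition 8).

## 2. Related work

**Bases for equivariant layers** Maron et al. (2019b) introduced the orthogonal basis to graph learning, and He and Cheng (2025), the closest work to ours, selected a subset of it. Pan and Kondor (2022) implement equivariant layers by summing, transferring and broadcasting. Godfrey et al. (2023) identified these operations with the diagram basis of the partition algebra. As an open direction, they proposed using generators of that algebra (Halverson and Ram, 2005) to obtain small but expressive layers. We characterize all subsets with $k$-WL power, whether or not they generate the algebra.

**Expressive power of neural networks** Geerts (2020) and Geerts and Reutter (2022) bounded the $k$-IGN by $k$-WL. The first step of Appendix A.4 follows their reduction of a layer to $k$ index variables. Our upper bound also uses the idea behind the equivalence of $k$-WL and folklore $(k-1)$-WL (see Grohe, 2021): a coordinate that has just been summed need not be summed again immediately.

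**Lower bounds** Our hard graphs use the construction of Cai et al. (1992), in the form given by Fürer (2001). Guiding its twisted edge by a robber strategy goes back to Dawar and Richerby (2007), and Fluck et al. (2024) use a version with a bounded number of rounds. The homomorphism count in Lemma 9 is an argument of Roberson (2022). Raßmann et al. (2024) apply such games to pebbles that cannot be reused, and Zhou and Zhang (2024) to generalized folklore tests. Our setting adds the cost of bringing a coordinate to an axis on which the basis can act.

## 3. Linear layers

### 3.1 Bases for the linear layers

Fix $k\ge2$ and a node set $V$ of size $n$. A *tuple* is an element of $V^a$ with $0\le a\le k$. Its *pattern* records its length and which of its entries are equal. A tuple is *full* if it has $k$ distinct entries.

A *class* $\gamma$ is a partition of $a$ output indices and $b$ input indices, where $a,b\le k$. A block is *linking* if it contains indices of both kinds. Otherwise it is an *output block* or an *input block*. A class defines three binary matrices, indexed by $x\in V^a$ and $y\in V^b$:

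- The **diagram element** has $D^\gamma_{xy}=1$ if $(x,y)$ is constant on each block.
- The **orthogonal element** has $B^\gamma_{xy}=1$ if, in addition, different blocks take different values.
- The **masked element** has $M^\gamma_{xy}=1$ if $D^\gamma_{xy}=1$ and each of $x,y$ has exactly the pattern that $\gamma$ induces on its indices.

For such a matrix $A$, let $N_A(x)=\{y:A_{xy}=1\}$, which is empty if $x$ has the wrong length. Thus $(AX)(x)=\sum_{y\in N_A(x)}X(y)$. For $S\subseteq[k]$, let $E_S$ be the diagram element that sums over all $y\in V^k$ agreeing with $x\in V^k$ outside $S$.

A *family* $\Gamma$ is a set of elements of one kind. A class is *trivial* if $a=b$ and the $i$-th output and input indices share a block for every $i$. In that case $B^\gamma$ is the identity restricted to one pattern. An orthogonal family is *closed* if merging an output block with an input block in any of its classes gives a class of the family or a trivial class.

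### 3.2 Networks and colorings

Graphs may be directed and may have node and edge features from a finite set. The *atomic type* $\operatorname{atp}(x)$ consists of the pattern of $x$ and the features and adjacencies of its entries. A *$\Gamma$-network of depth $L$* starts from the one-hot encoding $X_0$ of atomic types and computes

$$X_{t+1}(x)=\phi_t\big(X_t(x),\ ((AX_t)(x))_{A\in\Gamma}\big),\qquad 0\le t<L,$$

where each $\phi_t$ is a multilayer perceptron (MLP). Its output is an MLP applied to $\sum_xX_L(x)$. As in He and Cheng (2025), the identity is not counted as a basis element, and widths and weights may depend on $n$.

Define colors by $c_0=\operatorname{atp}$ and

$$c_{t+1}(x)=\big(c_t(x),\ (\{\!\{c_t(y):y\in N_A(x)\}\!\})_{A\in\Gamma}\big).$$

The *histogram* of a coloring is the multiset of its values. The $k$-WL coloring $\omega_t$ is the coloring of $V^k$ obtained from $\{E_{\{1\}},\dots,E_{\{k\}}\}$.

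**Lemma 1** *(i) Some $\Gamma$-network of depth $L$ distinguishes two graphs if and only if their histograms of $c_L$ differ. (ii) A closed orthogonal family and the masked family with the same classes give equivalent colorings at every depth.*

*Proof.* (i) By induction, $X_t$ is a function of $c_t$. Conversely, if $X_t$ is the one-hot encoding of $c_t$, then $(AX_t)(x)$ lists the color counts in $N_A(x)$. Only finitely many inputs to $\phi_t$ occur, so an MLP can map them to the one-hot encoding of $c_{t+1}$.

(ii) We have $M^\gamma=\sum_{\gamma'}B^{\gamma'}$, where $\gamma'$ ranges over the classes obtained by merging disjoint pairs of an output block and an input block. By closedness, each $\gamma'$ belongs to the family or is trivial. The system is unitriangular. Hence either family's color counts at $x$, together with $c_t(x)$, determine the other's. □

From now on we identify a closed orthogonal family with its masked family.

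Let $\operatorname{depth}_\Gamma(T)$ be the least $L$ such that every pair distinguished by $T$ rounds of $k$-WL is distinguished by a $\Gamma$-network of depth $L$. It is $\infty$ if there is no such $L$.

Depth zero already separates graphs of different sizes, as well as non-isomorphic graphs with at most $k$ nodes. In upper bounds we therefore fix $n>k$. We say that one quantity *determines* another if equality of the first implies equality of the second, also across different $n$-node graphs.

### 3.3 Difference from He and Cheng (2025)

We treat the family as a variable, and their basis is one instance. Its classes in categories I(b), II and III have no output block. Each class in category I(a) admits one merge, which is trivial. Their basis is therefore closed, as is the maximal basis.

## 4. Properties of the linear bases

Throughout this section, $\Gamma$ is a diagram family or a masked family.

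### 4.1 Routes and relays

A *walk* of length $\ell$ consists of tuples $x^0,\dots,x^\ell$ over any set and elements $A_1,\dots,A_\ell\in\Gamma$ with $x^s\in N_{A_s}(x^{s-1})$. It traces the dependencies of a feature backward through the layers.

A step *carries* the distinct entries that occupy its linking blocks. These entries occur in both of its tuples. A step that carries $k$ entries is an axis permutation between full tuples. A step that carries exactly $k-1$ entries is called *proper*.

A *relay from $j$ to $i$* is a walk between full tuples such that:

- every step carries at least $k-1$ entries, and some step is proper;
- the first proper step does not carry $x^0_j$;
- the last proper step does not carry $x^\ell_i$.

A relay is a *route* if all its proper steps carry the same set. Thus a route discards the entry at position $j$, preserves the others, and ends with a freely chosen entry at position $i$.

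Let $d(j,i)$ and $\tilde d(j,i)$ be the least lengths of a route and of a relay from $j$ to $i$, with $\min\emptyset=\infty$. Let $I$ be the set of positions $i$ such that some proper step ends in a full tuple $y$ and does not carry $y_i$. These data depend only on $\Gamma$.

### 4.2 Transport property

For a full tuple $x$, the *line* $\Lambda_i(x)$ is the set of full tuples that agree with $x$ outside position $i$. We call $i$ its direction.

**Lemma 2** *(i) Suppose there is a route of length $\ell$ from $j$ to $i$. Then there is a permutation $\pi$ with $\pi(i)=j$ such that, for all $L$ and all full $x$, the color $c_{L+\ell}(x)$ determines the multiset of $c_L$ on $\Lambda_i(x\circ\pi)$.*

*(ii) If $i\in I$, the histogram of $c_{L+1}$ determines how many lines in direction $i$ have any given multiset of $c_L$.*

*Proof.* Consider a proper step from $z$ to $y$ that uses $A$ and carries $C$. Each of $z,y$ has at most one distinct entry outside $C$. Fix an injection $C\to V$, and let $Y(z)$ and $Y(y)$ be the sets of images of $z$ and $y$ under its injective extensions to their entries. Then

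$$\text{for each }z'\in Y(z),\text{ the members of }N_A(z')\text{ with the pattern of }y\text{ are exactly }Y(y).\tag{1}$$

Indeed, the linking blocks prescribe the images of $C$, and all other constraints concern only patterns. A step that carries $k$ entries instead gives a bijection between the corresponding sets.

(i) Map $x^0_h$ to $x_h$ for $h\ne j$. Then $Y(x^\ell)=\Lambda_i(x\circ\pi)$ for a permutation $\pi$ fixed by the route. Consider all walks from $x$ with the same elements and patterns as the route. Since some step is proper, (1) shows that they end in each member of $Y(x^\ell)$ the same positive number of times. This number depends only on $n$ and the route. Colors record patterns, so $c_{L+\ell}(x)$ determines the multiset of $c_L$ over these endpoints.

(ii) Apply (1) to a step witnessing $i\in I$. The color $c_{L+1}$ of a tuple with the pattern of $z$ determines the multiset of $c_L$ on one line in direction $i$. All lines arise from equally many such tuples, namely $1$ or $n-k+1$. □

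### 4.3 Handover property

Diagram elements can copy an entry to a free position by passing through a diagonal. This makes relays no faster than routes.

**Lemma 3** *For a diagram family, $d=\tilde d$.*

*Proof.* Take a relay from $j$ to $i$ that is not a route. Whenever consecutive proper steps carry different sets, the tuples between them contain both sets and are full. Cutting at the first and last such changes gives a route from $j$ to some $j'$ and a route from some $j''$ to $i$. Their total length is at most that of the relay. We join them into one route without adding steps.

Proper steps do not link the entry outside the carried set, so we may call that entry $*$ throughout both routes. Let $y$ be the last tuple of the first route. If $j'=j''$, rename the carried entries of the second route so that it starts at $y$, and concatenate.

Otherwise put $e=y_{j''}$. In the first route, replace $*$ by $e$ in all tuples after its last proper step. Rename the carried entries of the second route so that its first tuple agrees with the modified $y$ outside position $j''$. Then replace $*$ by $e$ in all tuples before its first proper step.

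All steps remain valid, because diagram elements impose only equalities. The two walks now meet, and all their steps carry the same $k-1$ entries. Their concatenation is a route from $j$ to $i$. □

## 5. The expressive power of graph neural networks

### 5.1 k-WL discriminative power

For $\delta\in\{d,\tilde d\}$, define

$$u_0(j)=0,\qquad v_t(i)=\max_{j\ne i}u_t(j),\qquad u_{t+1}(j)=\min_i\big(\delta(j,i)+v_t(i)\big),\tag{2}$$

and

$$R_T(\delta)=\min\Big\{\max_ju_T(j),\ \ 1+\min_{i\in I}v_T(i)\Big\}.$$

The recursion describes a game on the $k$ axes. An adversary names a position other than the one just filled, and the network pays for discarding the entry there.

**Theorem 4** *Let $T\ge1$. Every diagram family satisfies*

$$\operatorname{depth}_\Gamma(T)=R_T(d).$$

*Every masked family, and hence every closed orthogonal family, satisfies*

$$R_T(\tilde d)\le\operatorname{depth}_\Gamma(T)\le R_T(d).$$

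*The lower bounds are witnessed by one pair of simple graphs $G_{T,1},H_{T,1}$ that does not depend on $\Gamma$.*

*Proof.* For both kinds of family, Appendix A.1 proves the upper bound $R_T(d)$, and Appendices A.2 and A.3 prove the lower bound $R_T(\tilde d)$. Lemma 3 gives equality for diagram families. □

A family has *$k$-WL power* if its networks distinguish every pair that $k$-WL distinguishes.

**Corollary 5** *For a diagram family, the following are equivalent:*

1. *It has $k$-WL power.*
2. *One of its networks distinguishes $G_{2,1}$ from $H_{2,1}$.*
3. *Either (a) a route starts at every position, or (b) there is a position $j_0$ to which every other position has a route.*

*For a closed orthogonal family, condition 3 is sufficient, and it is necessary with relays in place of routes.*

*Proof.* Condition 1 implies 2 because $k$-WL distinguishes this pair.

Assume 2, so that $R_2(\tilde d)<\infty$, and use $\tilde d$ in (2). Suppose no relay starts at $j_0$. For $t\ge1$ we then have $u_t(j_0)=\infty$, and hence $v_t(i)=\infty$ for all $i\ne j_0$. So $v_2(j_0)$ must be finite. This forces $\tilde d(j,j_0)<\infty$ for every $j\ne j_0$. For diagram families, Lemma 3 turns relays into routes.

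Assume 3, and use $d$ in (2). In case (a), all $u_t(j)$ are finite by induction. In case (b), all $v_t(j_0)$ are finite. The last proper step of a route into $j_0$ witnesses some $i\in I$, and the permutations following it move $i$ to $j_0$. They move every $j\ne i$ away from $j_0$, so every such $j$ has a route to $j_0$. Thus $v_T(i)<\infty$. In both cases $R_T(d)$ is finite for all $T$. □

The two cases correspond to the two designs of He and Cheng. Their GNN-a satisfies (a). The broadcasts and the sum in their order-$(k-1)$ GNN-b block form an order-$k$ family satisfying (b), when MLPs replace the Boolean functions. Corollary 5 shows that every sufficient diagram family is of one of these two types.

### 5.2 Optimal bases

Define

$$\nu(m,\ell)=\max_{0\le p<m}(m-p)(1+p+\dots+p^{\ell-1}),\qquad \lambda(k,m)=\min\{\ell\ge1:\nu(m,\ell)\ge k-1\}.$$

**Theorem 6** *Let $m,T\ge1$. Among families with at most $m$ elements:*

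1. *Every diagram, masked or closed orthogonal family has $\operatorname{depth}_\Gamma(T)\ge\lambda(k,m)\,T$.*
2. *Some diagram family has $\operatorname{depth}_\Gamma(T)\le\lambda(k,m)\,T+1$.*
3. *Some closed orthogonal family has $\operatorname{depth}_\Gamma(T)\le\lambda(k+1,m)\,T$.*

*The families in 2 and 3 do not depend on $T$.*

*Proof.* 1. Suppose $p$ elements are axis permutations of order $k$. A relay of length at most $\ell$ begins with at most $\ell-1$ permutations, followed by a proper step that uses one of the other elements. This sequence of elements determines the starting position. So at most $\nu(m,\ell)$ positions start such a relay.

Consequently, at least two positions start no relay shorter than $\lambda(k,m)$. With $\delta=\tilde d$, recursion (2) gives

$$v_{t+1}(i)\ge\lambda(k,m)+\min_{i'}v_t(i')\qquad\text{for every }i.$$

Hence $R_T(\tilde d)\ge\lambda(k,m)T$.

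For the constructions, suppose $\nu(m,\ell)\ge k'$, where $k'\in\{k-1,k\}$, and let $p$ attain the maximum. Arrange $[k']$ as a forest with at most $m-p$ roots, at most $\ell$ levels, and at most $p$ numbered children per vertex. For each $a\in[p]$, the map sending every $a$-th child to its parent is injective. Extend it to a permutation of $[k]$ and include that axis permutation in the family. An entry at any position of $[k']$ can now be moved to a root in at most $\ell-1$ steps.

2. Take $k'=k-1$. For each root $j$, add the diagram element that links output $k$ to input $j$, links output $h$ to input $h$ for $h\notin\{j,k\}$, and leaves output $j$ and input $k$ as singletons. Then $d(h,k)\le\ell$ for all $h<k$, and $k\in I$. Thus $v_T(k)\le\ell T$ and $R_T(d)\le\ell T+1$.

3. Take $k'=k$. For each root $j$, add the class of $E_{\{j\}}$, and use the orthogonal elements of all the chosen classes. The only possible merges are trivial, so the family is closed. Every position starts a route of length at most $\ell$, so $R_T(d)\le\ell T$. □

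The values $\lambda(k,m)$ and $\lambda(k+1,m)$ coincide unless $k-1$ is one of the numbers $\nu(m,\ell)$. Since $(m-1)^{\ell-1}\le\nu(m,\ell)\le m^\ell$, both are $\Theta(\log k/\log m)$ for $3\le m\le k$.

**Table 1:** Layers per round of $k$-WL, for $k\ge6$.

| Basis size | Lower bound, attained by a diagram family | Attained by a closed orthogonal family |
|---|---|---|
| $2$ | $k-1$ | $k$ |
| $3$ | $\lceil\log_2k\rceil$ | $\lceil\log_2(k+1)\rceil$ |
| $k-1$ | $1$ | $2$ |
| $k$ | $1$ | $1$ |
| $3(2^k-1)-k$ | $1$ | $1$ (He and Cheng, 2025) |

### 5.3 k-IGN discriminative power

A layer of the maximal basis can replace many coordinates at once, so it can do more than one round of $k$-WL. Define $\operatorname{depth}^*_\Gamma(T)$ like $\operatorname{depth}_\Gamma(T)$, but with depth-$T$ networks over the maximal basis in place of $T$ rounds of $k$-WL.

**Theorem 7** *Let $\lambda=\lceil\log_2(k+1)\rceil$. Some diagram family with at most four elements satisfies, for all $T\ge1$,*

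$$\operatorname{depth}_\Gamma(T)\le\lambda T\qquad\text{and}\qquad\operatorname{depth}^*_\Gamma(T)\le\big(2\sqrt{k\lambda}+\lambda+1\big)T.$$

*Every diagram, masked or closed orthogonal family with $m\ge1$ elements satisfies*

$$\operatorname{depth}^*_\Gamma(T)\ge T\sqrt{\frac{k-1}{2\lceil\log_2(m+1)\rceil}}.$$

*Proof.* See Appendix A.4. □

### 5.4 Orthogonal families that are not closed

An arbitrary orthogonal family can evade the lower bounds of Theorems 4 and 6 only through terms whose relative weight vanishes on large graphs. Call a network *averaged* if all its sums, including the readout, are replaced by means. An empty mean is zero.

**Proposition 8** *Let $\Gamma$ be any orthogonal family, and compute $R_T(\tilde d)$ from its masked family. There are arbitrarily large pairs of $n$-node graphs, distinguished by $T$ rounds of $k$-WL, with the following property. For every fixed averaged $\Gamma$-network with Lipschitz MLPs and depth below $R_T(\tilde d)$, the two outputs differ by $O(1/n)$. In particular, this holds at every depth below $\lambda(k,|\Gamma|)T$.*

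*Proof.* See Appendix A.5. □

## 6. Conclusion

For diagram bases, $k$-WL power and its exact cost in depth are governed by a game on the $k$ tensor axes. Optimizing this game gives the best basis of each size, and orthogonal bases attain the same rate except at boundary values of $k$. Four elements also simulate the maximal basis with a depth overhead of order $\sqrt k$, up to a logarithmic factor.

Two questions remain open here. One is an exact depth formula for all orthogonal families. The other is whether the factor $\sqrt{\log k}$ in Theorem 7 can be removed.

## Appendix A. Proofs

### A.1 The upper bound in Theorem 4

We first restrict $k$-WL to full tuples. Let $\psi^j_0$ be constant, and for full $x$ put

$$\chi_t(x)=\big(\operatorname{atp}(x),\psi_t^1(x),\dots,\psi_t^k(x)\big),\qquad\psi^j_{t+1}(x)=\{\!\{\chi_t(y):y\in\Lambda_j(x)\}\!\}.$$

By induction, $\chi_{t+1}$ determines $\chi_t$, and $\chi_t(x)$ determines $\chi_t(x\circ\pi)$ for each fixed permutation $\pi$.

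**Reduction to full tuples.** We claim that $\chi_t(x)$ determines $\omega_t(x\circ f)$ for every $f:[k]\to[k]$. This is clear for $t=0$.

For the inductive step, fix $j$ and choose $i\notin f([k]\setminus\{j\})$. Write $f[j\to h]$ for $f$ with its value at $j$ changed to $h$, and use the same notation for tuples. Replacing entry $j$ of $x\circ f$ by a node $w$ gives:

- $x\circ f[j\to h]$, if $w=x_h$ for some $h\ne i$;
- $y\circ f[j\to i]$ with $y=x[i\to w]\in\Lambda_i(x)$, otherwise.

So $\chi_t(x)$ and $\psi^i_{t+1}(x)$ determine the $j$-th multiset in $\omega_{t+1}(x\circ f)$. This proves the claim.

The map $x\mapsto x\circ f$ covers all tuples of one pattern equally often, and every pattern on $V^k$ arises in this way. Hence the histogram of $\chi_T$ determines that of $\omega_T$.

**Simulation.** Use $\delta=d$ in (2). Both $u_t$ and $v_t$ are nondecreasing in $t$. We prove the following statements whenever the depths in them are finite:

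- $(\mathrm A_t)$ For full $x$, the color $c_{u_t(j)}(x)$ determines $\psi^j_t(x)$.
- $(\mathrm B_t)$ On a line in direction $i$, the multiset of $c_{v_t(i)}$ determines the multiset of $\chi_t$.

Statement $(\mathrm A_0)$ is trivial.

Assume $(\mathrm A_t)$ and, if $t\ge1$, $(\mathrm B_{t-1})$. The value $\psi^i_t$ is constant on a line in direction $i$. It is trivial for $t=0$, and otherwise $(\mathrm B_{t-1})$ recovers it from the multiset of $c_{v_t(i)}$. For each $y$ on the line, $c_{v_t(i)}(y)$ determines $\operatorname{atp}(y)$ and, by $(\mathrm A_t)$, every $\psi^j_t(y)$ with $j\ne i$. This proves $(\mathrm B_t)$.

Now choose $i$ with $u_{t+1}(j)=d(j,i)+v_t(i)$. By Lemma 2(i) and $(\mathrm B_t)$, the color $c_{u_{t+1}(j)}(x)$ determines the multiset of $\chi_t$ on $\Lambda_i(x\circ\pi)$. Undoing $\pi$ gives $\psi^j_{t+1}(x)$, which proves $(\mathrm A_{t+1})$.

By $(\mathrm A_T)$, depth $\max_ju_T(j)$ determines the histogram of $\chi_T$. For $i\in I$, so does depth $1+v_T(i)$, by $(\mathrm B_T)$ and Lemma 2(ii), since the lines in direction $i$ partition the full tuples. Lemma 1 completes the proof. □

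### A.2 The hard graphs

Fix $1\le r\le k-1$. Build a graph $K$ from a *root* $k$-clique at level $0$ as follows. For each constructed clique $P$ at a level below $T$, and each $(k-r)$-subset of $P$, add $r$ new vertices that form a $k$-clique $Q$ with this subset. We call $Q$ a *child* of $P$, place it on the next level, and denote the subset by $\partial Q$. For the root, put $\partial Q=\emptyset$.

Fix an edge $e_0$ of the root. The graphs $G=G_{T,r}$ and $H=H_{T,r}$ have the same nodes. These are the pairs $(w,a)$, where $w\in V(K)$ and $a$ is an even-weight vector over $\mathbb F_2$ indexed by the edges at $w$. Nodes $(w,a)$ and $(w',a')$ can be adjacent only if $e=ww'$ is an edge of $K$. In that case they are adjacent

$$\text{in }G\text{ if }a(e)+a'(e)=0,\qquad\text{in }H\text{ if }a(e)+a'(e)=[e=e_0].$$

Let $\rho(w,a)=w$ be the projection to $K$.

**Lemma 9** *The family $\{E_S:|S|=r\}$ distinguishes $G$ and $H$ at depth $T$. For $r=1$, so do $T$ rounds of $k$-WL.*

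*Proof.* For $x\in V^k$, let $\xi_0(x)$ indicate that $x$ lists a $k$-clique. Put

$$\xi_{t+1}=\xi_0\prod_{|S|=r}E_S\xi_t.$$

Then $\xi_t$ is determined by the depth-$t$ color, and $\sum_x\xi_T(x)$ counts homomorphisms from $K$.

Group the homomorphisms from $K$ to $G$ or $H$ by their projections $K\to K$. For a fixed projection, the lifts to $G$ solve a homogeneous linear system over $\mathbb F_2$. The lifts to $H$ solve a system with the same coefficient matrix, so there are no more of them. The identity projection has a lift to $G$. It has none to $H$, because summing all edge equations gives $0=1$. Hence the two counts differ. □

**The robber.** Let $\Gamma$ be a diagram or masked family. A *rule* assigns to each level below $T$ and each nonempty $U\subseteq[k]$ an $r$-set $S\subseteq[k]$ with $U\not\subseteq S$.

Given a rule, a robber responds to a walk $x^0,x^1,\dots$ in $G$. He keeps a current clique $Q$ and stands on one of its vertices. Initially he is in the root, on an endpoint of $e_0$. At time $s$, let $C$ be the projection of the entries carried by step $s$, with $C=\emptyset$ at time $0$. He acts as follows, breaking ties in a fixed order.

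1. While $\partial Q\not\subseteq C$, he moves to a vertex of $\partial Q\setminus C$ and replaces $Q$ by its parent.
2. If some vertex of $Q$ does not occur in $\rho(x^s)$, he moves there and ends his turn.
3. Otherwise $x^s$ *fills* $Q$, meaning that its entries project bijectively onto $Q$. If $Q$ is at level $T$, he is *caught*. If not, let $U=\{i:\rho(x^s_i)\notin C\}$ and let $S$ be given by the rule. He descends to the child attached at $\{\rho(x^s_i):i\notin S\}$, passing through a vertex of this set outside $C$ and stopping on a new vertex of the child.

Unless caught, he ends each turn outside $\rho(x^s)$. He therefore starts each turn outside $C$, and he never visits $C$ during the turn. In particular, $U$ is nonempty in stage 3.

**Lemma 10** *Fix a rule. If a $\Gamma$-network of depth $L$ distinguishes $G$ and $H$, then the robber is caught on some walk of length at most $L$.*

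*Proof.* A *shift* is a bijection $\theta(w,a)=(w,a+z_w)$, where each $z_w$ has even weight. An edge $e=ww'$ is *defective* if $z_w(e)+z_{w'}(e)\ne[e=e_0]$. As a map from $G$ to $H$, a shift preserves adjacency and non-adjacency except over defective edges.

We maintain a shift with exactly one defective edge $e$, incident with the robber's vertex. Initially it is the identity. When the robber leaves $w$ along an edge $e'$, add $1_e+1_{e'}$ to $z_w$. This makes $e'$ the defective edge and changes the shift only over $w$.

Let $\theta_s$ be the shift after time $s$. It agrees with $\theta_{s-1}$ on the entries carried by step $s$. Unless the robber is caught, it preserves the atomic type of $x^s$.

Suppose he is never caught by time $L$. We show by induction on $t$ that

$$c^G_t(x^s)=c^H_t(\theta_sx^s)\qquad\text{for all walks with }s+t\le L.$$

The case $t=0$ was just noted. For the inductive step, fix a walk up to $x^s$, an element $A$, and a tuple $q$ over $V(K)$. All continuations $y\in N_A(x^s)$ with $\rho(y)=q$ produce the same shift $\theta_{s+1}$. This shift preserves patterns and projections and agrees with $\theta_s$ on the carried entries. It therefore maps these continuations bijectively onto

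$$\{y'\in N_A(\theta_sx^s):\rho(y')=q\}.$$

By induction this bijection preserves $c_t$. Taking all $q$ and $A$ gives equality of $c_{t+1}$.

Finally, $\theta_0$ depends only on $\rho(x^0)$. So $x^0\mapsto\theta_0x^0$ is a bijection on tuples that preserves $c_L$. By Lemma 1, no network of depth $L$ distinguishes the graphs. □

Suppose the robber is caught at time $s_T$ in $Q_T$, and let $Q_0,\dots,Q_T$ be the cliques from the root to $Q_T$. For $h<T$, let $s_h$ be the last time he descended from $Q_h$ to $Q_{h+1}$, and let $S_h$ be the set he used. Then $s_0<\dots<s_T$, and we have two properties.

- **(P1)** The tuple $x^{s_h}$ fills $Q_h$. For $h<T$, its entries at $S_h$ project outside $Q_{h+1}$, and the others project onto $\partial Q_{h+1}$.
- **(P2)** At every time $s_h<s\le s_T$, his clique after stage 1 is $Q_{h+1}$ or a descendant of it. In particular, step $s$ carries at least $k-r$ entries.

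Property (P2) holds because he would otherwise have to descend from $Q_h$ to $Q_{h+1}$ again.

### A.3 The lower bound in Theorem 4

Take $r=1$ and use $\delta=\tilde d$ in (2). At level $h$, the rule chooses an allowed set $\{j\}$ maximizing $u_{T-h}(j)$. If $U=\{i\}$, every $j\ne i$ is allowed. If $|U|\ge2$, every $j$ is allowed.

Suppose depth $L$ distinguishes the graphs. Take the walk from Lemma 10 and write $S_h=\{j_h\}$.

By (P2), step $s_{h+1}$ carries at least $k-1$ entries. It does not carry the entry over the robber's vertex. So it is proper, and it misses one position $i_{h+1}$ of $x^{s_{h+1}}$.

Between time $s_h$ and the next proper step, the entries are only permuted and the robber stays in $Q_{h+1}$. By (P2), that proper step carries the entries over $\partial Q_{h+1}$, so it misses $x^{s_h}_{j_h}$. The segment from $s_h$ to $s_{h+1}$ is thus a relay from $j_h$ to $i_{h+1}$. By (2),

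$$u_{T-h}(j_h)\le(s_{h+1}-s_h)+v_{T-h-1}(i_{h+1}).$$

The last term is zero if $h+1=T$. Otherwise the rule makes it equal to $u_{T-h-1}(j_{h+1})$. Summing gives

$$L\ge s_T\ge s_0+u_T(j_0).$$

If $|U|\ge2$ at time $s_0$, then $u_T(j_0)=\max_ju_T(j)$. If $U=\{i\}$, then $s_0\ge1$, $i\in I$, and $u_T(j_0)=v_T(i)$. In either case $L\ge R_T(\tilde d)$. By Lemma 9, $T$ rounds of $k$-WL distinguish this pair. □

### A.4 Proof of Theorem 7

**Reduction to the elements $E_S$.** Each $D^\gamma$ is the sum of $B^{\gamma'}$ over the coarsenings $\gamma'$ of $\gamma$. This system is unitriangular, so the maximal orthogonal and diagram families give equivalent colorings. Let $c_t^{\max}$ be the coloring of the latter, and let $\eta_t$ be the coloring of $V^k$ obtained from all $E_S$.

We claim that $\eta_t(x)$ determines $c^{\max}_t(x\circ f)$ for every $f:[a]\to[k]$ with $a\le k$. The case $t=0$ is clear.

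For the inductive step, consider a class $\gamma$ with $e$ input blocks. The atomic type of $x$ determines whether $N_{D^\gamma}(x\circ f)$ is empty. If it is not, its members take arbitrary values on the input blocks and prescribed entries of $x$ on at most $k-e$ linking blocks. Choose one position of $x$ supplying each linking block, and a set $S$ of $e$ other positions. For a fixed index map $g$, the map $y\mapsto y\circ g$ is then a bijection from $N_{E_S}(x)$ to $N_{D^\gamma}(x\circ f)$. The claim follows.

Taking $f$ to be the inclusion of $[a]$ shows that the histogram of $\eta_T$ determines that of $c_T^{\max}$.

**The four elements.** Arrange $[k]$ as a binary tree with $\lambda$ levels and root $1$. Take the two permutations that send children to parents, as in Theorem 6, and take $E_{\{1\}}$. These give $\operatorname{depth}_\Gamma(T)\le\lambda T$.

Put $\kappa=\lceil\sqrt{k/\lambda}\rceil$. The fourth element is

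$$(WX)(x)=\sum_{w\in V^\kappa}X(x_{\kappa+1},\dots,x_k,w_1,\dots,w_\kappa).$$

A *template* is a word $\tau\in([k]\cup\{*\})^k$. Put

$$Y_\tau(x)=\{y\in V^k:y_p=x_{\tau_p}\text{ whenever }\tau_p\ne*\}.$$

Say that $\tau$ *costs at most $e$* if, for all $L$, the color $c_{L+e}(x)$ determines the multiset of $c_L$ on $Y_\tau(x)$. The template $(1,\dots,k)$ costs zero. We use two kinds of moves.

- Replacing a star by a number already in the template is free. It restricts $Y_\tau(x)$ by an equality of coordinates, which $c_L$ records.
- Applying one of the four elements costs one layer. It replaces the unlinked positions by stars and permutes the template. Indeed, the neighborhoods of the old set cover the new set uniformly.

Fix $S\subseteq[k]$. We want a template in which each number outside $S$ occurs once and all other symbols are stars.

First move $\min(\kappa,|S|)$ members of $S$ to the root, one after another, and replace each by a star. This costs at most $\kappa\lambda$. If $|S|\le\kappa$, we are done.

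Otherwise repeat the following $\lceil k/\kappa\rceil$ times. Copy each number outside $S$ in the first $\kappa$ positions onto a separate star beyond these positions, and then apply $W$.

There is always room for the copies. The template has at least $\kappa$ stars before each repetition. If $g$ of them lie in the first $\kappa$ positions, at most $\kappa-g$ copies are needed and at least $\kappa-g$ stars lie beyond. After $W$, every number outside $S$ again occurs exactly once, and there are again at least $\kappa$ stars. Members of $S$ are never copied and move left by $\kappa$ each time, so all of them disappear.

The total cost is at most

$$e=\kappa\lambda+\lceil k/\kappa\rceil\le2\sqrt{k\lambda}+\lambda+1.$$

The resulting set is $N_{E_S}(x)$ with its coordinates permuted in a fixed way. Since $\eta_t(y)$ determines $\eta_t(y\circ\pi)$ for every permutation $\pi$, induction shows that $c_{et}$ determines $\eta_t$. This proves the upper bound.

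**The lower bound.** Put $\mu=\lceil\log_2(m+1)\rceil$ and $\ell=\lfloor\sqrt{(k-1)/(2\mu)}\rfloor$. We show that depth $(\ell+1)T$ is necessary.

If $\ell=0$, take $r=1$ and any rule. Lemmas 9 and 10 give $L\ge s_T\ge T$. Otherwise take $r=\ell\mu$, so that $2r\ell\le k-1$.

For each element with at least $k-r$ linking blocks, choose one output index and one input index in every linking block. This defines a partial injection of $[k]$ that is undefined on at most $r$ positions. A composition of at most $\ell$ such injections is undefined on at most $r\ell$ positions.

Call an $r$-set *fast* if some such composition is undefined on all of it. There are fewer than $(m+1)^\ell\le2^r$ nonempty sequences of at most $\ell$ elements. So the number of fast sets is less than

$$2^r\binom{r\ell}{r}\le\binom{2r\ell}{r}\le\binom{k-1}{r}.$$

We can therefore use a rule that picks some $i\in U$ and chooses an $r$-set that avoids $i$ and is not fast.

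Suppose depth $L$ distinguishes $G_{T,r}$ and $H_{T,r}$, and take the walk from Lemma 10. By (P2), every step between $s_h$ and $s_{h+1}$ has one of the partial injections above. If their composition were defined at some $j\in S_h$, the entry $x^{s_h}_j$ would occur in $x^{s_{h+1}}$, contrary to (P1).

Since $S_h$ is not fast, we get $s_{h+1}-s_h\ge\ell+1$, and hence $L\ge(\ell+1)T$. By Lemma 9, the maximal basis distinguishes this pair at depth $T$. □

### A.5 Proof of Proposition 8

Replace each node of $G_{T,1}$ and $H_{T,1}$ by $q$ pairwise non-adjacent twins. Both homomorphism counts in Lemma 9 are multiplied by $q^{|V(K)|}$, so $T$ rounds still distinguish the graphs.

Let shifts preserve the twin index. Lemma 10 and Appendix A.3 then apply unchanged. Thus, if every $B^\gamma$ in the given network is replaced by $M^\gamma$, the two outputs are equal.

For $n\ge2k$, the sets $N_{B^\gamma}(x)\subseteq N_{M^\gamma}(x)$ are either both empty or both nonempty. A tuple in their difference has a freely chosen entry equal to an entry of $x$. Such tuples form an $O(1/n)$ fraction of $N_{M^\gamma}(x)$. The two means of a tensor $X$ therefore differ by $O(\|X\|_\infty/n)$.

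The features of a fixed averaged network are bounded independently of $n$. Since its MLPs are Lipschitz, induction over the layers shows that the replacement changes each output by $O(1/n)$. The last assertion follows from the bound $R_T(\tilde d)\ge\lambda(k,|\Gamma|)T$ in the proof of Theorem 6. □
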